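# Universal Coverage Laws under Recursive Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration procedure has a *universal coverage law* if the joint distribution of its realized prefix coverages does not depend on the data distribution. Yang et al. (2026) obtain one such law from fresh folds and refitted scores. We ask which laws are possible when the acceptance sets may be learned from $N$ cases by any method. For deterministic rules, and for rules whose randomization has bounded VC dimension, the universal laws are exactly the mixtures of laws of uniform order statistics. In this class, strict-survivor reuse is minimax for every continuous loss on the coverage profile, whether or not the competing rule is universal. A universal threshold rule in this class must equal strict reuse with random ranks, which gives an exact expression for the variance added by fresh folds. The restriction on randomization cannot be removed. Using finitely many coin flips, whose number depends on the sample, we construct a set whose coverage is distributed as a weighted midrange of $N$ uniforms for every atomless score law. This gives a universal chain under predictable refitting with coverage error of order $1/N$ instead of $1/\sqrt N$. No rule improves on this order.

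## 1 Introduction

Split conformal prediction has a known calibration-conditional behavior: its realized coverage follows a Beta law for every atomless score distribution. Yang et al. (2026) extend this property to nested constraints. They calibrate each stage on the survivors in a fresh fold, allow scores to be refitted from earlier folds, and show that the coverage process is a Binomial-thinned Beta chain. Strict-survivor reuse gives a different law that is also distribution-free.

We study the converse problem: *which coverage laws can be universal, and which procedures produce them?* A general procedure may learn its scores from the calibration sample, revisit discarded cases, or return sets that are not defined by thresholds. It is not evident that ranks should play any role for such a procedure. Our contributions are as follows.

(i) *Classification of coverage laws.* Under a condition on randomization that every deterministic rule satisfies, the universal laws form a finite-dimensional simplex whose vertices are the laws of strict reuse. The same argument determines the exact minimax risk for losses on the coverage profile (Theorem 1).

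(ii) *Classification of threshold rules.* Under that condition, a universal threshold rule is strict reuse with ranks independent of the unordered sample. We identify the rank distribution of the Binomial-thinned Beta chain and the smallest possible abstention probability (Theorem 2; Proposition 1).

(iii) *Universal laws beyond ranks.* Without the condition, every convex combination of two uniform order statistics is an exact coverage law. For one stage and two cases, mixtures of these laws and the two trivial laws exhaust the possibilities (Theorem 3; Proposition 2).

(iv) *Optimal coverage error.* The new laws compose under predictable refitting. At fixed depth they give mean squared error $O(N^{-2})$, and we prove a lower bound of the same order for all rules (Theorem 4).

## 2 Problem Setup

Let $\mathcal Z$ be a standard Borel space with an atomless probability measure $\lambda$, and let $\mathcal P$ contain all laws absolutely continuous with respect to $\lambda$. The cases $\mathbf Z=(Z_1,\ldots,Z_N)$ are i.i.d. from an unknown $P\in\mathcal P$. A *rule* uses them and an independent seed $\xi$ to return sets
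$$
\mathcal Z=E_0\supseteq E_1(\mathbf Z,\xi)\supseteq\cdots\supseteq E_K(\mathbf Z,\xi).
$$
Membership is jointly measurable in the sample, the seed and the test case. The sets are fixed before testing, so no coins are tossed for individual test cases.

The realized prefix coverages are $p_k=P(E_k)$. Targets are $1=a_0>a_1>\cdots>a_K>0$, with $\beta_k=a_k/a_{k-1}$. A rule is *universal* if the law of $p_{1:K}$ is the same for all $P\in\mathcal P$. We condition on any separate training sample. To study guarantees that average over training, include the training cases in $N$.

Call a rule *tame* if there is $d<\infty$ such that, for every sample $\mathbf z$ and stage $k$, the family of sets $E_k(\mathbf z,\xi)$ obtained by varying $\xi$ has VC dimension at most $d$. This condition concerns only the seed. Every deterministic rule is tame, however complex its learner. So are rules with finitely many seed values, rules with outputs in a fixed VC class, and arbitrarily randomized thresholds for fixed scores.

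Let $U_{(1)}<\cdots<U_{(N)}$ be uniform order statistics, with $U_{(0)}=0$ and $U_{(N+1)}=1$. Their spacings $D_j=U_{(j+1)}-U_{(j)}$, $0\le j\le N$, are exchangeable. A *rank vector* is an integer sequence
$$
N+1=s_0\ge s_1\ge\cdots\ge s_K\ge0 .
$$
Write $\nu_s$ for the law of $(U_{(s_1)},\ldots,U_{(s_K)})$. For a probability distribution $\omega$ on rank vectors, we call $\nu_\omega=\sum_s\omega_s\nu_s$ a *rank mixture*.

## 3 Method

**Threshold rules.** Let $R_k(z;t_{1:k-1})\in(0,1)$ be jointly measurable scores, which may be refitted using the earlier thresholds. For $t\in[0,1]^K$, put
$$
E_k(t)=\{z\in E_{k-1}(t):R_k(z;t_{1:k-1})\le t_k\}.
$$
The value $t_k=1$ is abstention. After a zero threshold, all later thresholds are set to zero.

Whenever the earlier thresholds are positive, we assume that $R_k$ has a continuous, strictly increasing cdf on $[0,1]$ under $\lambda(\cdot\mid E_{k-1}(t))$. For fixed atomless scores, the probability integral transform arranges this while changing the sets only by null sets. A *threshold rule* returns $E_k(T)$ for some $T=T(\mathbf Z,\xi)$.

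**Strict reuse.** Given a rank vector $s$, begin with all $N$ cases. At stage $k$, sort the scores of the $s_{k-1}-1$ remaining cases, and append $0$ at rank $0$ and $1$ at rank $s_{k-1}$. Let $T_k^s$ be the value of rank $s_k$. Retain the cases whose scores are strictly smaller, and stop if $s_k=0$.

**Dyadic interpolation.** List the dyadic subintervals of $[0,1)$ by decreasing length, and from left to right within each length. Start from the partition $\mathcal C_0=\{[0,1)\}$, and obtain $\mathcal C_n$ from $\mathcal C_{n-1}$ by halving the $n$-th interval in the list. Given $m\ge2$ distinct points and $\theta\in[0,1]$, form a set $A$ as follows.

1. Stop at the first $n$ for which no cell of $\mathcal C_n$ contains two of the points.
2. In each occupied cell, include the part to the left of its point.
3. Include each empty cell independently with probability $\theta$.

To calibrate a score $R\in(0,1)$, let $R_{(1)}<\cdots<R_{(N)}$ be its sample values, with $R_{(0)}=0$ and $R_{(N+1)}=1$. Fix $1\le i<j\le N$, and construct $A$ from $R_{(i)},\ldots,R_{(j)}$. The interpolation rule returns
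$$
E=\{R\le R_{(i-1)}\}\ \cup\ \{R\in A,\ R_{(i-1)}<R<R_{(j+1)}\}. \tag{1}
$$
It accepts a finite union of score intervals and lies between the conformal sets of ranks $i-1$ and $j+1$.

## 4 Theory

### 4.1 Coverage

We first record a form of the classical theorem on statistically equivalent blocks (Tukey, 1947; Fraser, 1951). All proofs are in Appendix A.

**Lemma 1 (Strict reuse).** *For every $P\in\mathcal P$, the thresholds $T^s$ have coverage law $\nu_s$.*

Every rank mixture is therefore attainable. The converse does not require scores or thresholds.

**Theorem 1 (Rank mixtures are complete).** *For every tame rule, there are a rank mixture $\nu_\omega$ and laws $P_n\in\mathcal P$ such that the law of $p_{1:K}$ under $P_n$ converges weakly to $\nu_\omega$. Consequently:*

- *(C1) The universal laws of tame rules are exactly the rank mixtures, and $\nu_\omega$ determines $\omega$.*

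- *(C2) For every bounded lower semicontinuous loss $\ell$,*
$$
\inf_{\text{tame rules}}\ \sup_{P\in\mathcal P}\mathbb E_P\,\ell(p_{1:K})=\min_s\int\ell\,d\nu_s .
$$
*If $(N+1)a_k$ is an integer, the minimax value of $\mathbb E(p_k-a_k)^2$ is $a_k(1-a_k)/(N+2)$.*

- *(C3) Let $p^*_{1:K}$ be the coverage of strict reuse with ranks $\lfloor(N+1)a_k+U\rfloor$, where $U$ is one independent uniform variable. If a tame rule has $\mathbb E_Pp_k=a_k$ for all $P$, then for every continuous convex $f$,*
$$
\sup_{P\in\mathcal P}\mathbb E_Pf(p_k)\ge\mathbb Ef(p_k^*).
$$

Taking $\ell$ to be the indicator of leaving a closed box gives the best simultaneous two-sided tolerance guarantee. Refitting and data reuse cannot improve that guarantee within the tame class.

### 4.2 Data Reuse

For threshold rules, the coverage law also determines the thresholds.

**Theorem 2 (Universal threshold rules).** *A threshold rule has universal law $\nu_\omega$ if and only if, under every $P\in\mathcal P$,*
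$$
T=T^S\quad\text{almost surely},
$$
*where $S\sim\omega$ is independent of the unordered sample. By (C1), this describes every tame universal threshold rule, including every universal threshold rule for fixed scores.*

Recall the fresh-fold rule of Yang et al. (2026). It splits the cases into folds of sizes $N_1,\ldots,N_K$. At stage $k$, it takes rank $r_k=\lceil(M_k+1)\beta_k\rceil$ among the $M_k$ survivors in fold $k$, and abstains if $r_k>M_k$.

**Proposition 1 (Random ranks).**

*(i) Under $\nu_\omega$, put $\bar a_k=\mathbb ES_k/(N+1)$, where $S\sim\omega$. Then $\mathbb Ep_k=\bar a_k$ and*
$$
\operatorname{Var}(p_k)=\frac{\bar a_k(1-\bar a_k)}{N+2}+\frac{\operatorname{Var}(S_k)}{(N+1)(N+2)}. \tag{2}
$$

*(ii) The fresh-fold coverage law is $\nu_\omega$ for the following $S$. Begin with $N_l$ cards of color $l$, for each $l\le K$. At stage $k$, shuffle the remaining cards and let $M_k$ count those of color $k$. If $r_k\le M_k$, discard the $r_k$-th card of that color and all cards after it. Let $S_k$ be one more than the number of cards left.*

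*(iii) Let $K\le N$. Among tame universal threshold rules with $\mathbb Ep_k\ge a_k$ for all $k$, the largest probability that no stage abstains is*
$$
\min\Bigl\{1,\ \min_{k\le K}\frac{(N+1)(1-a_k)}{k}\Bigr\}.
$$

The second term of (2) is thus exactly the variance that fresh folds add. When scores depend on the calibration sample only through earlier thresholds, fresh-fold calibration is strict reuse with these noisy ranks. Lemma 1 shows that the same refits can be carried out with fixed ranks.

### 4.3 Randomization

Dyadic interpolation tosses finitely many coins for each sample, but their number is unbounded across samples. This is enough to leave the class of rank mixtures.

**Theorem 3 (Exact interpolation).** *For every atomless score law, the set (1) satisfies*
$$
P(E)\ \overset d=\ (1-\theta)U_{(i)}+\theta U_{(j)} .
$$
*Its mean is $a=((1-\theta)i+\theta j)/(N+1)$, and*
$$
\operatorname{Var}P(E)=\frac{a(1-a)}{N+2}-\frac{(j-i)\,\theta(1-\theta)}{(N+1)(N+2)}. \tag{3}
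$$
*For $i=1$ and $j=N$, the variance is at most $1/((N+1)(N+2))$.*

For $0<\theta<1$, comparison with (2) shows that the variance is smaller than that of every rank mixture with the same mean. With $i=1$, $j=N$ and $\theta=1/2$, coverage has the law of the uniform midrange.

We now use this rule at each stage of a fresh-fold design. The score $R_k\in(0,1)$ may depend arbitrarily on earlier folds and earlier coins, provided its survivor law is atomless. Suppose fold $k$ has $m$ survivors.

- If $1<(m+1)\beta_k<m$, apply (1) to their scores with $i=1$, $j=m$ and $\theta=((m+1)\beta_k-1)/(m-1)$.
- Otherwise, use the threshold of rank $\lfloor(m+1)\beta_k+U\rfloor$, with a new uniform variable $U$.

Intersect the resulting set with $E_{k-1}$ to obtain $E_k$.

**Theorem 4 (Optimal coverage error).**

*(i) The coverage law of this procedure depends only on the fold sizes and targets. For every $k$, $\mathbb Ep_k=a_k$ and*
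$$
\mathbb E(p_k-a_k)^2\le\sum_{j=1}^k\frac{(a_k/a_j)^2}{(N_j+1)(N_j+2)}. \tag{4}
$$

*(ii) If $1/(N+1)\le a_k\le N/(N+1)$, every rule, tame or not, satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E_P(p_k-a_k)^2\ge\frac{a_k(1-a_k)}{5(N+1)^2}.
$$

At fixed depth and targets, the minimax mean squared error is therefore of order $N^{-2}$, and a universal rule attains this order. Consider the profile $(10/11,19/22,9/11)$ and the folds $(334,333,333)$ used by Yang et al. Every tame rule has worst-case root mean squared error above $1.21$ percentage points at the final prefix. The bound (4) gives less than $0.50$.

This separation also shows that (C2) cannot be proved by placing a prior on $P$. A Bayes lower bound would apply to every seed, and hence to dyadic interpolation.

**Proposition 2 (Two cases).** *Let $N=2$ and $K=1$, and allow arbitrary seeds. A probability law on $[0,1]$ is the coverage law of a universal rule if and only if its restriction to $(0,1)$ has a concave density.*

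By (C1), a tame rule attains such a law exactly when the density is affine.

## 5 Related Work

Exact coverage laws begin with Wilks (1941). Wald (1943), Tukey (1947), Fraser (1951) and Kemperman (1956) developed sequential constructions, including cuts that depend on earlier boundary observations. Lemma 1 belongs to that theory. Beta laws also arise for fully supported scenario programs (Campi and Garatti, 2008) and split conformal prediction (Vovk, 2012). Yang et al. (2026) combine them with random survivor counts and predictable refitting. The composition step in Theorem 4 follows their argument, with a new stage rule.

The closest converse is due to Robbins (1944), who showed that continuous symmetric distribution-free upper tolerance limits on the line are order statistics. Fraser and Guttman (1956) gave an analytic criterion for a general region to be distribution-free. The one-stage case of Theorem 2 should be regarded as classical, and its completeness argument goes back to Halmos (1946). Li et al. (2026, Theorem 2) represent nested, symmetric, exactly valid prediction sequences as exclusion processes. Their condition concerns marginal coverage, whereas ours concerns the law of realized coverage. We know of no earlier classification of these laws for arbitrary learned sets.

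Ramsey reductions to comparison-based algorithms are established tools in complexity and learning theory (Yao, 1981; Alon et al., 2019). Yu and Chow (1991) use a related reduction to nearly invariant rules for estimating a cdf. Our use of VC dimension adapts the model-theoretic principle that VC classes have bounded alternation along indiscernible sequences.

Interpolating the values of order statistics gives approximate coverage statements under regularity assumptions (Hettmansperger and Sheather, 1986; Beran and Hall, 1993). Theorem 3 interpolates their probability contents exactly in law. Its proof is a telescoping replacement argument in the style of Lindeberg.

## 6 Conclusion

For tame rules, universal coverage laws are rank mixtures, and strict reuse gives optimal worst-case control of the coverage profile. Unbounded randomization produces further universal laws and reduces the optimal error from order $N^{-1/2}$ to order $N^{-1}$.

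These results concern coverage and do not compare set sizes or decision costs. The laws $P_n$ in Theorem 1 can be highly concentrated, so smoothness assumptions may allow better guarantees. Interpolation sets are not half-lines and do not define base-stock levels. Their coverage law averages over the coins as well as the sample. For rules that are not tame, we have classified the universal laws only when $K=1$ and $N=2$. We do not know whether weighted midranges and the two trivial laws generate all one-stage universal laws for $N\ge3$.

## A Proofs

Every standard Borel space with an atomless probability measure is isomorphic to the unit interval with Lebesgue measure (Kechris, 1995, Theorem 17.41). We identify $(\mathcal Z,\lambda)$ with an interval or a cube when convenient.

### A.1 Proof of Lemma 1

We argue by induction over stages. Conditional on the identities and values of the cases removed before stage $k$, suppose the remaining $s_{k-1}-1$ cases are i.i.d. from $P(\cdot\mid E_{k-1})$. This conditioning fixes the earlier thresholds and hence $R_k$.

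The survivor score law is atomless. Thus $p_k/p_{k-1}$ is distributed as the order statistic of rank $s_k$ among $s_{k-1}-1$ uniforms, independently of the past. Given also the cases at or above the new threshold, those below it are i.i.d. from $P(\cdot\mid E_k)$. This continues the induction. Abstention changes nothing, and rank zero makes all later coverages zero.

The variables $U_{(s_k)}$ satisfy the same recursion, so the joint laws agree. ∎

### A.2 Proof of Theorem 1

We find a sequence of points on which the rule responds only to the order of their indices. Tameness then prevents it from dividing a gap between sample indices. Finally, we replace the points by short intervals. Take $\mathcal Z=(0,1)$.

**Express moments through test labels.** Give a test point $u$ the label $L(u)=\max\{k:u\in E_k(\mathbf z,\xi)\}$. For a word $v\in\{0,\ldots,K\}^m$, define
$$
g_v(\mathbf z,u_1,\ldots,u_m)=\mathbb P_\xi\{L(u_i)=v_i,\ i\le m\}.
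$$
Put $q_l=p_l-p_{l+1}$, with $p_0=1$ and $p_{K+1}=0$. Fubini's theorem gives
$$
\mathbb E_P\prod_{i=1}^m q_{v_i}=\int g_v\,dP^{N+m}. \tag{5}
$$

**Make the labels depend only on order.** Choose distinct points $x_1,x_2,\ldots$ such that every tuple of distinct terms is a Lebesgue point of every $g_v$ of the corresponding dimension. An i.i.d. uniform sequence has this property almost surely, since there are countably many conditions.

Ramsey's theorem (1930) states that every finite coloring of the $r$-element subsets of an infinite set is constant on the $r$-element subsets of some infinite subset. Fix a word $v$, an ordering $\sigma$ of $N+m$ indices, and a precision $1/h$. Color each set of $N+m$ indices by the value of $g_v$, rounded to that precision, at the corresponding points arranged according to $\sigma$.

Apply Ramsey's theorem successively to the countably many triples $(v,\sigma,h)$, and take a diagonal subsequence. After relabeling,
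$$
g_v(x_{i_1},\ldots,x_{i_{N+m}})\longrightarrow\bar g_v(\sigma)
\quad\text{as }\min_l i_l\to\infty, \tag{6}
$$
uniformly over tuples of distinct indices with relative order $\sigma$.

For each $\sigma$, the limits form a probability distribution on words. Deleting a test point gives the limiting distribution for the reduced ordering, because this consistency holds before taking limits.

**Show that each gap has one label.** Fix the relative order $\pi$ of the $N$ sample indices. They divide the other indices into $N+1$ gaps. Fix one gap, and place $m$ test indices there in increasing order.

By consistency, the limiting laws for $m=1,2,\ldots$ define an infinite label sequence whose law is unchanged on passing to a subsequence. Such a sequence is conditionally i.i.d. (Ryll-Nardzewski, 1957).

Suppose two of its terms differ with positive probability. Then, for some $k$, the conditional probability of a label at least $k$ lies in $(0,1)$ with positive probability. Every pattern of membership in $E_k$ on $d+1$ test points therefore has positive limiting probability. By (6), all $2^{d+1}$ patterns have positive probability for one actual sample and one actual set of $d+1$ test points. These points are shattered by varying the seed, contrary to tameness.

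Test points in the same gap thus have equal labels in the limit. Let $\Gamma_\pi$ be the limiting law of the labels $(L_0,\ldots,L_N)$ of one test point from each gap. Any collection of test points can be enlarged by such representatives. Its limiting labels are therefore obtained by drawing from $\Gamma_\pi$ and giving each point the label of its gap.

**Replace the points by intervals.** Let $P_n$ be the equal mixture of the uniform laws on intervals of radius $\epsilon_n$ centered at $x_{n+1},\ldots,x_{2n}$. Choose $\epsilon_n$ so small that the intervals lie in $(0,1)$ and the following holds. For all words of length at most $n$ and all tuples of distinct centers, the average of $g_v$ over the corresponding cube is within $1/n$ of its value at the center. This is possible because these finitely many tuples are Lebesgue points.

For fixed $m$, a sample of size $N+m$ from $P_n$ uses distinct components with probability tending to one. Their relative order is then uniform. By (6), the moment (5) converges to the average of $\bar g_v(\sigma)$ over all $\sigma$.

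Generate $\sigma$ from $N+m$ independent uniforms. The order $\pi$ of the first $N$ is independent of their spacings $D$. Given these $N$ variables, each remaining variable falls in gap $j$ with probability $D_j$, independently. Draw the gap labels from $\Gamma_\pi$, so that they are independent of $D$. The limiting moment is then
$$
\mathbb E\prod_{i=1}^m\ \sum_{j:L_j=v_i}D_j .
$$
Convergence of moments on a compact set implies weak convergence. Hence $p_{1:K}$ converges in law to $(\sum_{j:L_j\ge k}D_j)_{k\le K}$. By exchangeability of the spacings, this law is $\nu_\omega$, where $\omega$ is the law of the ranks $S_k=\#\{j:L_j\ge k\}$.

**Consequence (C1).** For a universal rule, the sequence of coverage laws is constant and so equals $\nu_\omega$. Conversely, take coordinate scores on $(0,1)^K$, draw $S\sim\omega$, and apply Lemma 1. This rule has finitely many seed values.

For uniqueness, put $c_l=s_l-s_{l+1}$, with $s_{K+1}=0$. Under $\nu_s$, the vector $q$ lies in the open face of the simplex indexed by $\{l:c_l>0\}$. Its density there is proportional to $\prod_{l:c_l>0}q_l^{c_l-1}$. Distinct open faces are disjoint. On a given face, the densities are distinct monomials of the same total degree, and so are linearly independent.

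**Consequence (C2).** Lower semicontinuity gives
$$
\liminf_n\mathbb E_{P_n}\ell(p_{1:K})\ge\int\ell\,d\nu_\omega\ge\min_s\int\ell\,d\nu_s .
$$
Strict reuse attains the last value. For squared error, use
$$
\mathbb EU_{(r)}=\frac r{N+1},\qquad \mathbb EU_{(r)}^2=\frac{r(r+1)}{(N+1)(N+2)}. \tag{7}
$$
Increasing $r$ to $r+1$ changes $\mathbb E(U_{(r)}-a_k)^2$ by $\frac2{N+1}\bigl(\frac{r+1}{N+2}-a_k\bigr)$. If $(N+1)a_k$ is an integer, it is therefore the minimizing rank, and (7) gives the stated value.

**Consequence (C3).** The sequence $\gamma(r)=\mathbb Ef(U_{(r)})$ is convex. Indeed, for $1\le r\le N$, take $x=U_{(r-1)}$ in
$$
f(x+D_{r-1}+D_r)+f(x)\ge f(x+D_{r-1})+f(x+D_r).
$$
Both terms on the right have expectation $\gamma(r)$, by exchangeability.

The assumed mean coverage passes to the limit, so $\mathbb ES_k=(N+1)a_k$. Jensen's inequality for the linear interpolation of $\gamma$ gives
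$$
\lim_n\mathbb E_{P_n}f(p_k)=\mathbb E\gamma(S_k)\ge\mathbb E\gamma(\lfloor(N+1)a_k+U\rfloor)=\mathbb Ef(p_k^*).\qquad ∎
$$

### A.3 Proof of Theorem 2

Each $T^s$ is a function of the unordered sample, so sufficiency follows from Lemma 1. For necessity, we first identify the law of $T$ and then condition on that sample.

**Recover thresholds from coverage.** Let $P$ be equivalent to $\lambda$. The Borel map $t\mapsto(P(E_k(t)))_{k\le K}$ is injective. If two threshold vectors first differ at stage $k$, they have the same incoming set and score, and strict increase of the score cdf gives different coverages.

An injective Borel map between standard Borel spaces has a Borel inverse on its image. Lemma 1 therefore implies that, for every Borel set $B$,
$$
\mathbb P_P(T\in B)=\sum_s\omega_s\,\mathbb P_P(T^s\in B). \tag{8}
$$

**Condition on the unordered sample.** Summing over permutations $\sigma$, define the bounded symmetric function
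$$
h_B(\mathbf z)=\frac1{N!}\sum_\sigma\mathbb P_\xi\{T(\mathbf z_\sigma,\xi)\in B\}-\sum_s\omega_s\mathbf 1\{T^s(\mathbf z)\in B\}.
$$
For measurable $B_1,\ldots,B_N\subseteq\mathcal Z$ and $w_i\ge0$, put $Q=\lambda+\sum_iw_i\lambda|_{B_i}$. Applying (8) to the normalization of $Q$ gives $\int h_B\,dQ^N=0$. The coefficient of $w_1\cdots w_N$ is
$$
N!\int_{B_1\times\cdots\times B_N}h_B\,d\lambda^N ,
$$
so $h_B=0$ almost everywhere.

Use a countable generating algebra of sets $B$. Under every $P\in\mathcal P$, the conditional law of $T$ given the unordered sample is then $\sum_s\omega_s\delta_{T^s}$.

The vectors $T^s$ are almost surely distinct: at the first differing rank, they select different entries of the same list. Thus $T=T^S$ for a unique $S$, whose conditional law is $\omega$. ∎

### A.4 Proof of Proposition 1

**Part (i): average over the rank.** Substitute $r=S_k$ in (7), take expectations, and subtract $\bar a_k^2$ from the second moment.

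**Part (ii): use independent scores.** By Yang et al. (2026, Theorem 2), the fresh-fold coverage law depends only on $(N_k,\beta_k)_{k\le K}$, for all predictable scores with atomless survivor laws. We may therefore compute it for coordinate scores on $(0,1)^K$.

By Theorem 2 above, $\omega$ is the law of the ranks of the thresholds among all strict survivors. Under the uniform law, each new coordinate orders these survivors uniformly and independently of the past. Fold $k$ contains no case that set an earlier threshold, so its weak and strict survivors coincide. Coloring cases by fold gives the stated experiment.

**Part (iii): count the ranks removed.** If no stage abstains, then $N+1-S_k\ge k$ for every $k$. Validity gives $\mathbb E(N+1-S_k)\le(N+1)(1-a_k)$, and Markov's inequality proves the upper bound. To attain it, use $S_k=N+1-k$ for all $k$ with the stated probability, and otherwise abstain at every stage. ∎

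### A.5 Proof of Theorem 3

We first apply the dyadic construction to $m\ge2$ i.i.d. points from an atomless law $Q$. We compute the moment generating function of $Q(A)$ by summing over the stopping time $\tau$, which is almost surely finite.

**Fix the last split.** Let $C_n'$ and $C_n''$ be the cells created at step $n$, and let $\mathcal O_n$ contain the other cells of $\mathcal C_n$. The event $\tau=n$ occurs exactly when $C_n'$ and $C_n''$ each contain one point and the other $m-2$ points occupy distinct cells of $\mathcal O_n$.

Fix $x>0$, and put $y_C=e^{xQ(C)}-1$. Given the assignment of points to cells, the included mass in an occupied cell $C$ is uniform on $[0,Q(C)]$, independently across cells. Including its assignment probability $Q(C)$, this cell contributes $y_C/x$ to the moment generating function. An empty cell contributes $1+\theta y_C$. Therefore
$$
\mathbb E[e^{xQ(A)};\tau=n]
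=\frac{m!}{x^m}\,y_{C_n'}y_{C_n''}
\sum_{\substack{J\subseteq\mathcal O_n\\|J|=m-2}}\ \prod_{C\in J}y_C\prod_{C\in\mathcal O_n\setminus J}(1+\theta y_C).
$$
Define $h_n(\theta)=y_{C_n'}y_{C_n''}\prod_{C\in\mathcal O_n}(1+\theta y_C)$. The last identity becomes
$$
\mathbb E[e^{xQ(A)};\tau=n]=\frac{m!}{x^m}\,\frac{h_n^{(m-2)}(\theta)}{(m-2)!}. \tag{9}
$$

**Sum over the splits.** Let $\Pi_n(\theta)=\prod_{C\in\mathcal C_n}(1+\theta y_C)$. For disjoint cells, $y_{C'\cup C''}=y_{C'}+y_{C''}+y_{C'}y_{C''}$. It follows that
$$
\Pi_{n-1}(\theta)-\Pi_n(\theta)=\theta(1-\theta)h_n(\theta).
$$
Atomlessness gives $\max_{C\in\mathcal C_n}Q(C)\to0$. For each fixed $\theta\ge0$,
$$
\log\Pi_n(\theta)=\sum_{C\in\mathcal C_n}\bigl(\theta xQ(C)+O(Q(C)^2)\bigr)\longrightarrow\theta x .
$$
Since $\Pi_0(\theta)=1-\theta+\theta e^x$, telescoping gives, for $\theta>0$ with $\theta\ne1$,
$$
\sum_{n\ge1}h_n(\theta)=H(\theta):=\frac{1-\theta+\theta e^x-e^{\theta x}}{\theta(1-\theta)}. \tag{10}
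$$
The polynomials $h_n$ have nonnegative coefficients, and the series converges at $\theta=2$. It thus converges uniformly on the complex disk of radius two. Equation (10) extends continuously to $[0,1]$ and may be differentiated there term by term.

**Identify the law.** The function $H(\theta)$ is the divided difference $f[0,\theta,1]$ of $f(u)=e^{xu}$. Hence
$$
\frac{H^{(m-2)}(\theta)}{(m-2)!}=f[1,\underbrace{\theta,\ldots,\theta}_{m-1},0].
$$
The Genocchi–Hermite formula (de Boor, 2005) states that
$$
f[b_0,\ldots,b_m]=\frac1{m!}\,\mathbb E f^{(m)}\Bigl(\sum_{l=0}^m b_lD_l'\Bigr),
$$
where $D'$ denotes the spacings of $m$ uniforms with order statistics $U'_{(l)}$. Summing (9) now yields
$$
\mathbb Ee^{xQ(A)}=\mathbb E\exp\bigl\{x\bigl((1-\theta)U'_{(1)}+\theta U'_{(m)}\bigr)\bigr\}.
$$
This holds for every $x>0$, so the two bounded variables have the same law.

**Restore the outer order statistics.** Let $F$ be the score cdf. Conditional on $R_{(i-1)}$ and $R_{(j+1)}$, the $m=j-i+1$ scores between them are the order statistics of an i.i.d. sample from the conditional law $Q$ on that interval. Moreover,
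$$
P(E)=F(R_{(i-1)})+\bigl(F(R_{(j+1)})-F(R_{(i-1)})\bigr)Q(A).
$$
The conditional law of $Q(A)$ is the one just computed. Given $U_{(i-1)}$ and $U_{(j+1)}$, the intermediate uniform order statistics are rescaled copies of $U'_{(1)},\ldots,U'_{(m)}$. This proves the distributional identity.

**Compute the variance.** The spacing moments are $\mathbb ED_lD_{l'}=(1+\mathbf 1\{l=l'\})/((N+1)(N+2))$. For weights $b_0,\ldots,b_N$ with average $\bar b$, they give
$$
\operatorname{Var}\Bigl(\sum_lb_lD_l\Bigr)=\frac{\sum_l(b_l-\bar b)^2}{(N+1)(N+2)}.
$$
Here $i$ weights equal one, $j-i$ equal $\theta$, and the rest vanish, which gives (3). For $i=1$ and $j=N$, the numerator is at most $\sum_l(b_l-\theta)^2=(1-\theta)^2+\theta^2\le1$. ∎

### A.6 Proof of Theorem 4

For the upper bound, we control one stage and then average over its survivor count. For the lower bound, we add a small component that the sample may miss.

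**Part (i): control one stage.** Condition on the earlier folds and coins, and suppose $p_{k-1}>0$. Fold $k$ is independent of this history. Thus $M_k\sim\operatorname{Binomial}(N_k,p_{k-1})$, and given $M_k=m$, its survivors are i.i.d. from $P(\cdot\mid E_{k-1})$.

By Theorem 3, or by the probability integral transform for the threshold case, the conditional law of $V_k=p_k/p_{k-1}$ depends only on $(m,\beta_k)$. Zero coverage is absorbing, so the joint coverage law depends only on the fold sizes and targets.

We claim that, conditional on the history and $M_k=m$,
$$
\mathbb EV_k=\beta_k,\qquad \operatorname{Var}(V_k)\le\frac1{(m+1)(m+2)}. \tag{11}
$$
Theorem 3 proves this in the interpolation case. If $u=(m+1)\beta_k\le1$, the selected rank is Bernoulli with mean $u$. Equation (7), with $m$ in place of $N$, gives the required mean and
$$
\operatorname{Var}(V_k)=\frac{2u}{(m+1)(m+2)}-\frac{u^2}{(m+1)^2}\le\frac{2u-u^2}{(m+1)(m+2)}\le\frac1{(m+1)(m+2)}.
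$$
If $(m+1)\beta_k\ge m$, apply the same calculation to $1-V_k$. These cases include $m=0$ and $m=1$.

**Part (i): accumulate the errors.** For $M\sim\operatorname{Binomial}(n,p)$,
$$
\mathbb E\frac{p^2}{(M+1)(M+2)}
=\frac{\mathbb P\{\operatorname{Binomial}(n+2,p)\ge2\}}{(n+1)(n+2)}
\le\frac1{(n+1)(n+2)}.
$$
Write
$$
p_k-a_k=\beta_k(p_{k-1}-a_{k-1})+p_{k-1}(V_k-\beta_k).
$$
By (11), the second term has conditional mean zero. Hence $\mathbb Ep_k=a_k$ by induction, and
$$
\mathbb E(p_k-a_k)^2\le\beta_k^2\,\mathbb E(p_{k-1}-a_{k-1})^2+\frac1{(N_k+1)(N_k+2)}.
$$
Iteration proves (4).

**Part (ii): add an unobserved component.** Put $a=a_k$ and $w=1/(N+1)$. Let $I_n(u)$ be the dyadic interval of length $2^{-n}$ containing $u$, and define
$$
P_{n,u}=(1-w)\lambda+w\,\lambda(\cdot\mid I_n(u)).
$$
With probability $(1-w)^N>1/e$, every case comes from the first component. Conditional on this event, $E_k$ has its law under $\lambda$, whatever $n$ and $u$.

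For each Borel set $E$, martingale convergence gives $\lambda(E\mid I_n(u))\to\mathbf 1_E(u)$ for almost every $u$. Average over uniform $u$ and use bounded convergence. With $X=\lambda(E_k)$, we obtain
$$
\sup_P\mathbb E_P(p_k-a)^2\ge e^{-1}\,\mathbb E_\lambda\bigl[(X-a)^2+w^2X(1-X)\bigr].
$$
For $\delta=X-a$, the expression in brackets equals
$$
(1-w^2)\delta^2+w^2(1-2a)\delta+w^2a(1-a)
\ \ge\ w^2\Bigl(a(1-a)-\frac{w^2}{4(1-w^2)}\Bigr).
$$
Since $w\le1/2$ and $w\le a\le1-w$,
$$
\frac{w^2}{4(1-w^2)}\le\frac{w^2}3\le\frac{a(1-a)}3 .
$$
The claim follows from $2/(3e)>1/5$. ∎

### A.7 Proof of Proposition 2

**Construct every concave density.** For $N=2$, Theorem 3 gives the triangular density on $[0,1]$ with apex $\theta$, including $\theta=0$ and $\theta=1$. Every nonnegative concave function on $(0,1)$ has the representation
$$
f(x)=f(0+)(1-x)+f(1-)x+\int_{(0,1)}\bigl(\min\{x,\theta\}-x\theta\bigr)\,(-f'')(d\theta).
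$$
It is therefore a nonnegative mixture of these densities. Returning $\emptyset$ or $\mathcal Z$ supplies the atoms at zero and one.

**Derive an identity from three components.** Let a rule have universal law $\nu$. Draw independent uniforms $u_1,u_2,u_3$, and put $Q_i=\lambda(\cdot\mid I_{n_i}(u_i))$. Let $\mu_{ij}$ be the law of $(Q_1(E),Q_2(E),Q_3(E))$ when the two cases are drawn from $Q_i$ and $Q_j$, averaged over the $u_l$.

For $w_i>0$, put $W=w_1+w_2+w_3$. Universality under $\sum_iw_iQ_i/W$ gives
$$
W^2\int e^{Wx}\,d\nu(x)=\sum_{i,j}w_iw_j\int e^{w\cdot\mathbf x}\,d\mu_{ij}(\mathbf x).
$$
Both sides are entire in $w$. Comparing Taylor coefficients and then approximating by polynomials gives, for every smooth $\Phi$ on $[0,1]^3$,
$$
\int\frac{d^2}{dx^2}\Phi(x,x,x)\,d\nu=\sum_{i,j}\int\partial_i\partial_j\Phi\,d\mu_{ij}. \tag{12}
$$

**Separate the scales.** First let $n_3\to\infty$, and then let $n_1=n_2\to\infty$, taking weakly convergent subsequences of all nine measures. Equation (12) is preserved. The convergence $\lambda(E\mid I_n(u))\to\mathbf 1_E(u)$ has three consequences.

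- For $i,j\le2$, the set $E$ is independent of $u_3$, and its law does not depend on $n_3$. Hence $x_3\in\{0,1\}$ under the limiting $\mu_{ij}$.
- Under $\mu_{13}$ and $\mu_{31}$, the two cases are independent uniforms, independent of $u_2$, for all $n_1,n_3$. Hence $x_2\in\{0,1\}$ in the limit.
- Likewise, $x_1\in\{0,1\}$ under the limits of $\mu_{23}$ and $\mu_{32}$.

**Conclude concavity.** Take
$$
\Phi(\mathbf x)=x_3(x_3-1)\,h_1(x_1)h_2(x_2),
$$
where $h_1,h_2\ge0$ are smooth and compactly supported in $(0,1)$. Every term on the right of (12) vanishes except the one with $i=j=3$, which is nonnegative.

Each nonnegative $\varphi\in C_c^\infty(0,1)$ can be written as $x(1-x)h_1(x)h_2(x)$. Thus $\int\varphi''\,d\nu\le0$. The restriction of $\nu$ to $(0,1)$ has a nonpositive second distributional derivative, and therefore has a concave density. ∎
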